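# Managing Unanticipated Disruptions in Vehicle Scheduling: Optimal Recovery with Few Changes on a Fixed Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many connections of a vehicle schedule must change to restore optimality after an unforeseen delay, extra trip or cancellation. Trips leave from $L$ terminals in $H$ time slots. There is one depot with an unrestricted fleet, waiting is free, and each connection saves an integer amount of at most $W$. We prove that every timetable has a cost-optimal schedule from which any single disruption, announced before operations begin, can be recovered to optimality with $O(LW)$ changes. For $L\ge2$ this order is best possible. For an unlimited sequence of disruptions, we maintain an optimal schedule online with $2^{O(LW)}\log H$ changes per disruption, even if executed decisions are frozen. The logarithm is necessary, even with one terminal and full foresight. If the objective is the fleet size and deadheads take at most $D$ slots, then $O(L(D+1)+\log H)$ changes per disruption suffice, with any number of depots. All algorithms run in polynomial time, and none of these bounds depends on the number of trips or vehicles. In contrast, cost-optimal recovery with two depots and a return-to-depot rule can require linearly many changes.

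**Keywords:** vehicle scheduling; robust planning; recoverable robustness; recourse

## 1. Introduction

A bus operator turns its timetable into vehicle routes well before the day of operation. Trips then run late, extra trips are requested, and other trips are withdrawn. Solving the scheduling problem again gives the cheapest response, but it may alter the duties of most drivers. Operators therefore want plans that can be repaired with few changes.

Uçar et al. (2017) build such plans for the multi-depot vehicle scheduling problem (MDVSP). For each disruption on a given list, their model selects two routes that can be swapped to absorb it. This protection has three limitations. The disruptions must be anticipated. The plan costs more than the nominal optimum, by up to 7.6% in their experiments. Finally, carrying out one swap may destroy another, which they prevent by dedicating separate routes to each disruption.

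In this paper, we study whether these limitations are inherent in recovery by few changes. We assume no list of disruptions, and we require the schedule to be optimal both before and after each disruption. In return, a recovery may involve more than two routes. For a general assignment problem, these requirements force linearly many changes. A timetable has additional structure: a vehicle that can serve one departure from a terminal can serve every later departure from it. We show that this is enough to make the number of changes independent of the number of trips, provided that the right optimal schedule is chosen.

Our cost results concern a single depot with an unrestricted fleet, free waiting and integer savings of at most $W$ per connection. Our fleet-size results hold for any number of depots. With $L$ departure terminals and $H$ time slots, we obtain the following:

- ◇ One cost-optimal plan protects against every single disruption announced before operations begin. Optimality is restored with $O(LW)$ changed connections, which is tight for $L\ge 2$ (Theorems 4.1 and 5.1).
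- ◇ For fixed $L$ and $W$, a suitable optimal plan recovers any $\Gamma$ disruptions announced together with $O(\Gamma)$ changes. Disruptions announced one at a time need $O(\log H)$ changes each, however many there are. The constants are exponential in $LW$ (Theorem 4.2).
- ◇ For the fleet-size objective with deadheads of at most $D$ slots, the online bound is $O(L(D+1)+\log H)$ (Theorem 4.3).
- ◇ The logarithm cannot be avoided, even on average and with the whole sequence known in advance (Theorem 5.2). For fixed $L$ and $W$, the answer to our question is therefore $\Theta(\log H)$.
- ◇ The cost results do not extend to two depots when each vehicle must return to its own depot (Theorem 5.3).

## 2. Related Literature

Work on disruptions in vehicle scheduling is surveyed by Visentini et al. (2014). Huisman et al. (2004) and Li et al. (2007) reschedule vehicles during operations. At the planning stage, Shebalov and Klabjan (2006) and Tekiner et al. (2009) create swap opportunities for airline crews. Uçar et al. (2017), our starting point, do so for buses and treat delays and extra trips together. Castro et al. (2024) add service reliability requirements to the MDVSP. Kliewer et al. (2006) separate the choice of a flow in a time-space network from its decomposition into routes, for instance by the last-in-first-out rule. Kramkowski et al. (2009) use this freedom to improve delay tolerance. We use the same separation. To our knowledge, none of these studies bounds the size of an optimal recovery.

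Our single-disruption result is a guarantee of recoverable robustness in the sense of Liebchen et al. (2009). For general assignment problems, such models are computationally hard (Fischer et al. 2020).

The number of changes to a solution is studied in online algorithms under the name *recourse*. Bernstein et al. (2019) maintain a maximum bipartite matching with $O(\log^2 n)$ amortized changes when vertices are inserted on one side only. Their result does not apply here, since an extra trip adds a vertex to each side and a delay removes edges. Under such updates, a long path already forces linear recourse in general graphs. Small recourse is then usually obtained by giving up exactness, as in Matuschke et al. (2018) for metric matchings. Similarly, Bender et al. (2013) reschedule unit jobs with time windows at very small cost when there is spare capacity, and show that linear cost is unavoidable without it. Our bounds hold in the worst case, at exact optimality, and without spare vehicles.

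Several of our tools have precedents. Lexicographically optimal flows were studied by Megiddo (1974). Shortening paths along chains is common in work on directed shortcuts (Kogan and Parter 2022), where arcs may be added freely; we may only move between optimal flows. The tree in Lemma 4.1 is the usual device for matching parentheses, and tree-based matching with small recourse appears in Gupta et al. (2020). Our logarithmic lower bound uses the van der Corput point set and dyadic boxes from discrepancy theory (see Matoušek 1999).

## 3. Vehicle Scheduling Problem with Unanticipated Disruptions

A timetable is a finite set $T$ of trips. Trip $t$ leaves terminal $o_t\in\{1,\dots,L\}$ at time $s_t\in\{0,\dots,H-1\}$, where $H\ge 2$, and ends at an integer time $e_t>s_t$. Its vehicle can then reach terminal $b$ at the *ready time*
$$\rho_{tb}=e_t+\delta_{tb}.$$
The deadhead times $\delta_{tb}$ are arbitrary nonnegative integers.

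A pair $(t,u)$ is a *connection* if $\rho_{t,o_u}\le s_u$. A *schedule* is a set $M$ of connections in which each trip has at most one successor and at most one predecessor. Connections move forward in time, so $M$ partitions $T$ into $|T|-|M|$ routes.

Let $c_{0b}$ be the cost of a pull-out from the depot to terminal $b$, including the fixed cost of the vehicle. Let $c_{t0}$ be the cost of a pull-in after trip $t$, and $c_{tb}$ the cost of the deadhead from $t$ to $b$. With the *savings* $w_{tb}=c_{t0}+c_{0b}-c_{tb}$, the cost of $M$ is
$$\sum_{t\in T}(c_{0,o_t}+c_{t0})-\sum_{(t,u)\in M}w_{t,o_u}. \tag{1}$$
A schedule is *optimal* if it minimizes (1). We assume that the savings are integers not exceeding an integer $W\ge1$, and write
$$N=L(W+1),\qquad \lambda=\lceil\log_2H\rceil+1 .$$

The case $w\equiv1$ is the *fleet-size objective*. In the MDVSP of Uçar et al. (2017), every depot can serve every route. A schedule can thus be operated exactly when its number of routes does not exceed the total fleet. For this objective, the number of depots is therefore immaterial, and each vehicle returns to its own depot after its last trip.

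**Definition 3.1** *A disruption is a delay, which increases one end time $e_t$, the addition of an extra trip, or the cancellation of a trip. A recovery from schedule $M$ to schedule $M'$ makes $|M\triangle M'|$ changes.*

All timetables in a sequence of disruptions obey the same parameters. A two-route swap makes four changes for a delay and five for an extra trip. A recovery from one disruption with $k$ changes affects at most $2k+1$ planned routes.

We use the usual flow network $G$. It has an *arrival* $a_t$ with unit supply and a *departure* $d_t$ with unit demand for each trip, and a depot node $z$ that takes up any balance. Each connection $(t,u)$ gives an arc $a_t\to d_u$ of cost $-w_{t,o_u}$. All arcs $a_t\to z$ and $z\to d_u$ are present at cost zero. Capacities are infinite, and integral flows correspond to schedules. The *residual network* of a flow contains all arcs, together with the reverse of each arc that carries flow, at the opposite cost.

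A disruption requires one more unit to be sent from a *source* to a *sink*:

- for an extra trip $t$, from the new node $a_t$ to the new node $d_t$;
- for a cancelled trip $t$, from $d_t$ to $a_t$;
- for a delayed trip $t$, from a new, delayed copy of $a_t$ to the old copy.

We rely on two standard facts (Ahuja et al. 1993, Chapter 9). A flow is optimal exactly when its residual network has no negative cycle. Sending a unit along a cheapest residual path from the source to the sink turns an optimal flow into an optimal flow for the new supplies. Both facts hold for lexicographic objectives, which can be encoded by large weights.

## 4. Proposed Solution Methodology

An arbitrary optimal flow may have only very long cheapest paths. We give three rules for choosing among optimal flows, one for each of the settings below.

### 4.1. One Plan for Every Single Disruption

**Theorem 4.1** *For every timetable in the model of Section 3, one can compute in polynomial time an optimal schedule $M$ with the following property. After any single disruption, an optimal schedule $M'$ of the new timetable with*
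$$|M\triangle M'|\le 120\,L(W+1)+65$$
*can be computed in polynomial time.*

Proof. See Appendix A. □

Thus, with a recovery budget of this size, robustness costs nothing and needs no list of scenarios. The recovery may change connections earlier in the day than the disrupted trip, so the disruption must be announced while these can still be changed.

The proof sends flow around cycles of zero cost until every two nodes of the residual network are joined by a cheapest path with $O(N)$ arcs.

### 4.2. Sequences of Disruptions

A connection $(t,u)$ creates two *events* at terminal $b=o_u$: the arrival of $t$ at time $\rho_{tb}$ and the departure of $u$ at time $s_u$. A *linking* of a set of events is a perfect matching in which each departure is paired with an arrival that is no later. A set that has a linking is *linkable*. Any linkings of the event sets of a schedule form a schedule of the same cost.

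We order events by time, with arrivals first at equal times and remaining ties broken by a fixed index. The *last-in-first-out* linking scans the events in this order and gives each departure the most recent unused arrival.

**Lemma 4.1** *Let $E$ and $E'$ be linkable sets of events with times in $\{0,\dots,H-1\}$, and let $k=|E\triangle E'|$.*

*(i) Some linking of $E'$ differs from the last-in-first-out linking of $E$ in at most $4k$ pairs.*

*(ii) A linking can be maintained online, through any sequence of linkable sets, so that each step from $E$ to $E'$ changes at most $2\lambda k$ pairs.*

*Both constructions take polynomial time.*

Proof. See Appendix B. □

It remains to keep the event sets stable. Let $h_b(\tau)$ be the number of arrival events minus the number of departure events at terminal $b$ up to time $\tau$. This is the number of vehicles waiting there.

**Definition 4.1** *A priority schedule is an optimal schedule whose vector*
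$$\big(h_1(0),\dots,h_1(H-1),\;h_2(0),\dots,h_L(H-1)\big) \tag{2}$$
*is lexicographically largest among optimal schedules.*

The vector (2) is a sum of contributions of individual connections, and it depends only on the event sets. At each terminal, only the $O(|T|)$ ready times and start times matter. Hence a priority schedule is found by one minimum cost flow computation with weights of polynomial length.

**Lemma 4.2** *Given a priority schedule and a disruption, one can compute in polynomial time a priority schedule of the new timetable by inserting and deleting fewer than $2^{N+2}$ events in total.*

Proof. See Appendix C. □

During operations, some decisions become irrevocable. We model this by allowing any connections, pull-outs and pull-ins of the current schedule to be *frozen* between disruptions. Later disruptions must not concern the arrivals or departures involved in frozen decisions. Optimality then refers to the schedules that respect these decisions.

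**Theorem 4.2** *In the model of Section 3, the following can be achieved in polynomial time.*

*(i) Every timetable has an optimal schedule from which, for every $\Gamma$, any $\Gamma$ disruptions announced together can be recovered to optimality with at most $2^{N+4}\,\Gamma$ changes.*

*(ii) Starting from a suitable optimal schedule, a deterministic online algorithm maintains an optimal schedule through any sequence of disruptions with at most $2^{N+3}\lambda$ changes per disruption. This remains true if decisions are frozen along the way.*

Proof. For (i), take a priority schedule and link each terminal last-in-first-out. Applying Lemma 4.2 once per disruption gives optimal event sets that differ from the initial ones in at most $2^{N+2}\Gamma$ events. Now apply Lemma 4.1(i) at each terminal.

For (ii), update the event sets by Lemma 4.2 and their linkings by Lemma 4.1(ii). Relinking preserves (1) and (2), so the schedule remains a priority schedule.

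To freeze a decision, delete its arrival and departure nodes from $G$. Since (1) and (2) are additive over connections, the remaining flow is lexicographically optimal in the remaining network. The proof of Lemma 4.2 does not require arrivals and departures to come in pairs, so it still applies. As noted in Appendix B, a linked pair can also be removed from the maintained linking without any further change. □

### 4.3. Polynomial Bounds for the Fleet Size

When deadhead times are bounded, a different rule removes the exponential factor for the fleet-size objective. A vehicle that has been idle for $D$ slots can serve any terminal, and we choose a schedule that keeps vehicles in this state for as long as possible.

**Theorem 4.3** *Suppose that $w\equiv1$ and that all deadhead times are at most $D$. Then Theorem 4.2 holds with the bound in (i) replaced by $(8L(D+1)+24)\,\Gamma$ and the bound in (ii) replaced by $8L(D+1)+8+8\lambda$.*

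Proof. See Appendix D. □

In particular, with any number of depots, this algorithm copes with the available fleet whenever complete rescheduling can.

## 5. Lower Bounds

We first show that the order of the bound in Theorem 4.1 is correct.

**Theorem 5.1** *For all $L\ge2$ and $W\ge1$, there is a timetable with two possible delays such that, from any schedule, recovering one of them to optimality takes at least $L\max\{1,W-1\}$ changes. For $W=1$, the instance has $w\equiv1$ and deadhead times of at most 2.*

Proof. Put $R=\max\{1,W-1\}$ and $m=LR$. For $1\le i\le m$, trip $u_i$ leaves the terminal congruent to $i$ modulo $L$ at time $R+\lceil i/L\rceil$ and ends at time $2R+1$. Trips $t_0,\dots,t_m$ run from time 0 to time 1. The vehicle of $t_i$ can reach the terminal of $u_i$ exactly at the start of $u_i$, and the terminal of $u_{i+1}$ exactly at the start of $u_{i+1}$, whenever these trips exist. Its other ready times are $2R+1$. All savings are $W$, except that $w_{t_i,L}=W-1$ when $W\ge2$ and $i$ is a positive multiple of $L$.

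Delay $t_0$ by $R$ slots, so that it has no connection. Since $t_i$ can precede $u_j$ only if $j\ge i$, the only schedule with $m$ connections is $\{(t_i,u_i):1\le i\le m\}$. It saves at least $mW-(W-1)>(m-1)W$, so it is the unique optimum.

Delay $t_m$ by $R$ slots instead. The connections $(t_i,u_{i+1})$ save $mW$, so every optimum has $m$ connections of saving $W$. The $R$ trips $t_i$ with $i<m$ and $i\equiv0$ must then serve terminal 1, and they fill all its departures. The trips with $i\equiv1$ must therefore serve terminal 2, and so on. No connection $(t_i,u_i)$ is used.

Optimal schedules for the two delays thus differ in $2m$ connections. The triangle inequality completes the proof. □

Disruptions announced together need a constant number of changes each on a fixed network. The next theorem shows that restoring optimality after every one of them is strictly more expensive.

**Theorem 5.2** *Let $k\ge3$ and $m=2^k$. With one terminal, zero deadhead times, $w\equiv1$ and $H=m+1$, there is a sequence of $2m$ extra trips, starting from the empty timetable, for which every sequence of optimal schedules makes at least $km/1024$ changes in total.*

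Proof. See Appendix E. □

The bound concerns all sequences of optimal schedules, so neither randomization nor foresight helps. Theorem 4.2(ii) is therefore tight for fixed $L$ and $W$. By Theorems 5.1 and 5.2, the online bound $O(L+\log H)$ of Theorem 4.3 is also tight for every fixed $D\ge2$.

Finally, we show why the cost results are stated for one depot.

**Theorem 5.3** *Suppose that there are two depots and that each vehicle must return to its own. For every $n\ge2$, there is a timetable with three terminals, $6n$ trips and unit vehicle and deadhead costs such that, from any schedule, some delay takes at least $4n$ changes to recover to optimal cost.*

Proof. The terminals are $A$, $B$ and $C$, with depots at $A$ and $B$. Each vehicle costs one. Each empty movement between different terminals costs one and takes one slot.

There are $2n$ meetings at $C$. At meeting $i$, two trips arrive at time $3i$, and two trips leave at times $3i$ and $3i+1$. For $i\le n$, the arriving trips leave $A$ and $B$ at time 0. The first departure of meeting $i\le n$ returns at meeting $n+i$. The second returns at meeting $n+i+1$, where $2n+1$ is read as $n+1$. The two departures of each meeting $i>n$ go to $A$ and $B$ and end at time $6n+2$.

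Every schedule costs at least $2n$. Equality requires $2n$ vehicles and no empty movement. By induction on time, the departures of each meeting are then served by its own arrivals. Each meeting $i>n$ must receive one vehicle from each depot. Hence the first departures of meetings $1,\dots,n$ are all served from the same depot.

There are thus exactly two schedules of cost $2n$. Each has $4n$ connections, and they share none. Delaying the trip from $A$ to meeting 1 by one slot leaves only one of them feasible. Delaying the trip from $B$ leaves only the other. □

## 6. Conclusions

For single-depot costs with bounded integer savings, and for the fleet size with any number of depots, small recoveries require neither a forecast of the disruptions nor a more expensive plan. A single disruption needs $\Theta(LW)$ changes in the worst case for $L\ge2$. For fixed $L$ and $W$, each disruption in an unlimited sequence needs $\Theta(\log H)$. We have not optimized the constants, and we make no computational claims. The main open question is whether the factor $2^{O(LW)}$ in Theorem 4.2 can be made polynomial.

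## Appendix A. Proof of Theorem 4.1

Order the departures of each terminal by start time, breaking ties by index. Let $G^+$ be $G$ with a *waiting arc* of zero cost and infinite capacity from each departure to every later departure of its terminal. An integral flow in $G^+$ decomposes into unit paths that start at an arrival or $z$, end at a departure or $z$, and otherwise avoid $z$. The paths from arrivals to departures define a schedule of the same cost. Hence optimal flows in $G^+$ give optimal schedules.

Take an optimal integral flow, and let $\operatorname{dist}$ denote the cost of a cheapest residual path. Every node reaches $z$ and is reached from $z$. For a departure $d$ we have $\operatorname{dist}(z,d)\le0$. We also have $\operatorname{dist}(d,z)\le W$, by following the unit that serves $d$ backwards and then going to $z$. Thus, for every node $x$,
$$\operatorname{dist}(x,z)-W\le \operatorname{dist}(x,d)\le \operatorname{dist}(x,z). \tag{A.1}$$

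A *push* sends one unit around a residual cycle of zero cost. It preserves optimality. It also preserves all distances, because an arc that appears or disappears can be replaced, at equal cost, by the rest of the cycle or of its reverse.

Put $x$ and $y$ in the same *component* if $\operatorname{dist}(x,y)+\operatorname{dist}(y,x)=0$. A residual arc $x\to y$ within a component is *tight* if its cost is $\operatorname{dist}(x,y)$. Distances are additive within a component. Therefore its tight arcs make it strongly connected, every cycle of tight arcs has zero cost, and the arcs created by a push are tight.

A *chain* is a maximal set of departures of one terminal at mutual distance zero. We also regard $\{z\}$ as a chain. Components and chains are unaffected by pushes. Each chain has a first and a last node, and its waiting arcs are tight and always present. The nodes outside chains are the arrivals, and no two of them are adjacent.

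**Lemma A.1** *Consider a component with $\ell\ge1$ chains. By pushes within it, one can obtain in polynomial time a set $K$ of at most $25\ell$ of its nodes that is strongly connected by tight arcs and contains the first and last node of each chain.*

Proof. All arcs in this proof are tight. We start with one chain node as $K$ and enlarge $K$ by the following steps, keeping it strongly connected. Every push avoids the current $K$.

*Step 1: some chain meets $K$, but its first node is not in $K$.* Consider forests whose roots are the nodes of $K$ and whose arcs point away from the roots. Call such a forest *closed* if it contains the first node of every chain that it meets. A spanning forest is closed. Among all flows obtainable by pushes avoiding $K$, and all their closed forests, choose a forest $F$ with the fewest nodes.

Let $U$ be the set of nodes of $F$ that can reach $K$ through nodes of $F$. It contains the ancestors of its members. If it meets a chain, a waiting arc shows that it contains the first node of that chain. So $U$ spans a closed forest, and minimality shows that $U$ contains all nodes of $F$. These nodes are therefore strongly connected.

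Let $k\ge1$ be the number of first nodes in $F\setminus K$. By minimality, every leaf outside $K$ is a first node. Call a node of $F\setminus K$ *plain* if it has exactly one child and is not a first node. At most $2k$ nodes of $F\setminus K$ are not plain.

We claim that $F$ has no path $u\to v\to x$ of plain nodes with $v$ in a chain. Otherwise, let $p$ be the first node of that chain. It belongs to $F$ and differs from $u$, $v$ and $x$.

- If $p$ is not a descendant of $v$, make $p$ the parent of $v$ using the waiting arc. Then $u$ is a leaf and can be deleted.
- If $p$ is a descendant of $v$, push around the forest path from $v$ to $p$ and the waiting arc $p\to v$. This creates the arc $v\to p$ and the reversed path from $p$ to $x$. Use them in place of the old path. Then $x$ is a leaf and can be deleted.

Both cases contradict minimality. Since arrivals are not adjacent, one of the two middle nodes of any four consecutive nodes lies in a chain. So at most three plain nodes are consecutive. Each maximal run of plain nodes is followed by its own non-plain node, which gives $|F\setminus K|\le8k$. We replace $K$ by the node set of $F$.

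*Step 2: some chain meets $K$, but its last node is not in $K$.* Apply Step 1 with all arcs and chain orders reversed. This adds at most eight nodes per new last node.

*Step 3: neither step applies, but some chain misses $K$.* Let $K'$ consist of $K$, the chains that meet $K$, and the arrivals that have both an in-neighbor and an out-neighbor in these chains. Each node of $K'$ is reached from $K$, and reaches $K$, by at most two arcs within $K'$.

By strong connectivity there is an *ear*: a path or cycle with its ends in $K'$ and a nonempty interior outside $K'$. By the definition of $K'$, the interior is not a single arrival, so it contains a chain node. Choose a shortest ear over all flows obtainable by pushes avoiding $K'$.

Suppose that interior nodes $v$ and $v'$ lie in one chain, appear in this order on the ear, and are not consecutive on it. If $v$ is earlier in the chain, the waiting arc $v\to v'$ shortens the ear. Otherwise, push around the segment from $v$ to $v'$ and the waiting arc $v'\to v$. This creates the arc $v\to v'$, which again shortens the ear.

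Hence, if the interior meets $k\ge1$ chains, it has at most $2k$ chain nodes and $2k+1$ arrivals. Add the ear to $K$, together with the short paths that join its ends to $K$. This adds at most $4k+5\le9k$ nodes, and $K$ meets $k$ new chains.

When no step applies, $K$ contains all first and last nodes, and $|K|\le1+8\ell+8\ell+9(\ell-1)\le25\ell$. Minimality was used only through explicit moves that reduce the size of a forest or an ear. Applying these moves until none is possible takes polynomial time. □

Proof of Theorem 4.1. Apply Lemma A.1 to every component that has a chain. Let $f$ be the resulting flow, and let $M$ be the schedule given by a path decomposition of $f$.

Within a component with $\ell\ge1$ chains, each node reaches $K$ and is reached from $K$ by at most two tight arcs. Any two of its nodes are therefore joined by a tight path with at most $25\ell+4\le29\ell$ nodes.

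Now take any two nodes $x$ and $y$, and put $\pi=\operatorname{dist}(x,\cdot)$. Consider the residual arcs $u\to v$ of cost $\pi(v)-\pi(u)$. The paths from $x$ to $y$ on these arcs are the cheapest paths, and the strong components of these arcs are the components defined above. Choose such a path through the fewest components.

Label each chain of departures by its terminal and its value of $\pi$. By (A.1), there are at most $N$ labels, and the chains of one component have distinct labels. Suppose that a label occurs in two nonconsecutive components of the path. The waiting arc between two of their departures with this label has cost $\pi(v)-\pi(u)=0$. It must lead from the earlier component to the later one, since otherwise they would coincide. It then gives a cheapest path through fewer components, a contradiction.

The components of the path thus contain at most $2N+1$ chains, including $\{z\}$. Those without a chain are single arrivals. No two of these are consecutive, so there are at most $2N+2$ of them. Consequently, some cheapest path from $x$ to $y$ has at most
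$$29(2N+1)+2N+2=60N+31$$
nodes.

Given a disruption, add its new nodes to $G^+$ and take a cheapest residual path from its source to its sink. New nodes occur only at the ends. Replace the part on old nodes by a short cheapest path as above. The resulting path $P$ has at most $60N+32$ arcs, and at most $60N+30$ for a cancellation. The flow $f+P$ is optimal.

For each arc on which $P$ decreases the flow, discard one decomposition path that uses it. For a cancellation, also discard the path ending at the cancelled departure. At most $q=60N+32$ paths are discarded, and the others extend to a decomposition of $f+P$. Each new connection starts at the arrival of a discarded path or at the new arrival. So at most $q$ connections are removed and at most $q+1$ are added, for a total of $120N+65$. □

## Appendix B. Proof of Lemma 4.1

The *height* of an event set at a gap in the event order is the number of arrivals minus the number of departures before that gap. A set is linkable exactly when its height is nonnegative and ends at zero.

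Proof of (i). Let $h$ and $h'$ be the heights of $E$ and $E'$ on the gaps of $E\cup E'$, and put $g=h-h'$. The last-in-first-out pairs of $E$ correspond one-to-one to the maximal intervals of the sets $\{h\ge j\}$, $j\ge1$. Each pair spans exactly the gaps of its interval.

The function $g$ starts and ends at zero and has $k$ unit steps, of which $k/2$ go up. Hence the sets $\{g\ge j\}$, $j\ge1$, have at most $k/2$ maximal intervals in total. Since $g\le h$, each lies in a maximal interval of $\{h\ge j\}$. Release the corresponding pairs, and also the at most $k$ pairs with an event outside $E'$.

At every gap, at least $g$ released pairs span that gap. So at most $h-g=h'$ retained pairs span it. The events of $E'$ outside the retained pairs therefore have nonnegative height ending at zero, and can be linked. We removed at most $3k/2$ pairs and added at most $2k$. □

Proof of (ii). Take a complete binary tree with $2^\lambda\ge2H$ leaves, storing only nonempty subtrees. An arrival at time $\tau$ is placed at leaf $2\tau$, and a departure at leaf $2\tau+1$. All events of a leaf are its *leftovers*. We keep the following invariant. Each internal node pairs as many leftover arrivals of its left child as possible with leftover departures of its right child. All remaining leftovers of its children are its own leftovers.

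By induction, the number of leftover departures at a node is the largest excess of departures over arrivals in a prefix of its leaves, the empty prefix included. For a linkable set, the root therefore has no leftovers, and the pairs form a linking.

Suppose that one leftover of a child is inserted or deleted. An inserted event is paired if a partner is available. If a deleted event was paired, its partner is given another partner if one is available. In every case, the invariant is restored with at most two changed pairs, and the leftovers of the node change by one insertion or deletion. One event thus costs at most $2\lambda$ changes. The invariant does not require linkability, so the $k$ events can be processed in any order.

Finally, removing a pair together with both its events preserves the invariant. These events are leftovers below the node that pairs them, and they play no role above it. □

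## Appendix C. Proof of Lemma 4.2

Let $M$ be a priority schedule. In $G$, choose a residual path $P$ from the source to the sink that is best for the lexicographic objective given by (1) and (2). Among such paths, take one with the fewest arcs. Sending a unit along $P$ gives a priority schedule of the new timetable. The path may be long, but we show that it changes terminal only a few times.

Proof. Let $\pi$ be the residual distance from the source for the cost (1) alone. Every arc $u\to v$ of $P$ has cost $\pi(v)-\pi(u)$. Each departure $d$ on $P$ satisfies
$$\pi(z)-W\le\pi(d)\le\pi(z).$$
The upper bound follows from the arc $z\to d$. If $P$ enters $d$ from an arrival $a$, then $\pi(d)\ge\pi(a)-W\ge\pi(z)-W$. If it enters from $z$, then $\pi(d)=\pi(z)$. If $d$ is the source, it reaches $z$ at cost at most $W$.

The *class* of $d$ is the pair consisting of its terminal and $\pi(d)$. At most $N$ classes occur. We order them by increasing terminal number and then by decreasing $\pi$.

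Deleting $z$ splits $P$ into at most two pieces. In one piece, let $d_1,d_2,\dots$ be the departures in order, and let $a_i$ be the arrival between $d_i$ and $d_{i+1}$. The recovery moves $a_i$ from $d_i$ to $d_{i+1}$. If these two departures share a terminal, the two savings are equal, so they share a class.

*Claim. If $d_i$ and $d_j$, $j\ge i+2$, have the same class, then the departures between them cannot all have later classes.*

Suppose that they do. Let $b$ be the terminal of $d_i$ and $d_j$. Let $r$ and $r'$ be the ready times at $b$ of $a_i$ and $a_{j-1}$, respectively. Consider the exchange in $M$ that moves $a_k$ to $d_{k+1}$ for $i\le k<j-1$, and moves $a_{j-1}$ to $d_i$. It is feasible if $r'\le r$. Its cost is $\pi(d_j)-\pi(d_i)=0$. Let $\Delta$ be the change that its event insertions and deletions make to (2).

At terminal $b$, the exchange inserts an arrival event at time $r'$ and deletes one at time $r$. Its other event changes concern an arrival $a$ adjacent on $P$ to some $d_k$ with $i<k<j$, and they take place at the terminal of $d_k$. That terminal is either later than $b$, or it is $b$ and $\pi(d_k)<\pi(d_i)=\pi(d_j)$. In the second case, $a$ has no arc to $d_i$ or $d_j$, since such an arc would give
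$$\pi(d_i)=\pi(d_j)\le\pi(a)-w_{ab}=\pi(d_k).$$
So the ready time of $a$ at $b$ is later than the starts of both $d_i$ and $d_j$, and hence later than both $r$ and $r'$.

It follows that $\Delta$ is lexicographically positive if $r'<r$, and lexicographically negative if $r'>r$. The first case contradicts the priority property of $M$. If $r'=r$, the exchange is feasible, so $\Delta$ is not lexicographically positive.

We conclude that $r\le r'$ and that $\Delta$ is lexicographically nonpositive. The arc $a_i\to d_j$ then exists. Using it in place of the segment of $P$ from $a_i$ to $d_j$ keeps the cost and changes (2) by $-\Delta$. This gives a path that is at least as good and has fewer arcs. The contradiction proves the claim.

Write down the classes of $d_1,d_2,\dots$ and merge consecutive equal letters. By the claim, an earlier letter lies between any two successive occurrences of a letter. Such a word on $N$ ordered letters has length at most $2^N-1$. Indeed, its earliest letter occurs only once, and induction applies on both sides of it.

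At most $2^N-2$ interior arrivals of the piece therefore change terminal, and each accounts for two event changes. The other interior nodes keep their events. Each end node accounts for at most one event change. A piece thus changes fewer than $2^{N+1}$ events, and $P$ changes fewer than $2^{N+2}$. □

## Appendix D. Proof of Theorem 4.3

Call a connection $(t,u)$ *long* if $s_u\ge e_t+D$, and *short* otherwise. Every pair of trips with $s_u\ge e_t+D$ is a connection.

In $G$, replace the arcs of long connections by a fictitious *yard*. It has nodes $y_0,\dots,y_{H-1}$ and arcs $y_\tau\to y_{\tau+1}$ of cost zero. Add the arcs $y_{s_u}\to d_u$ at cost zero and, where $e_t+D<H$, the arcs $a_t\to y_{e_t+D}$ at cost $-1$. A flow specifies the short connections and a linkable set of yard events. Any linking of these events completes it to a schedule.

Among minimum cost flows, we maintain one that maximizes the total flow on the arcs $y_\tau\to y_{\tau+1}$. This *yard time* equals
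$$\sum_{(t,u)\in M}\max\{0,\,s_u-e_t-D\}.$$
Only yard nodes adjacent to an arrival or a departure need to be stored, so the computations take polynomial time.

Proof. After a disruption, take a best residual path $P$ for this objective, with the fewest arcs. Away from $z$, every cycle has cost zero, and any two walks with the same ends have the same cost. Such walks are therefore compared by yard time alone. Deleting $z$ leaves at most two pieces of $P$.

In each piece, the yard nodes are consecutive. Otherwise, some segment leaves the yard at $y_\tau$ and first returns at $y_\sigma$, with $\sigma\ne\tau$. If $\sigma<\tau$, closing this segment along the yard gives an improving residual cycle. If $\sigma>\tau$, replacing it by yard arcs gives a better walk, and hence a better path. Both are impossible. So $P$ changes at most four yard events. Deleting the yard nodes leaves at most four segments, made of short connections and their reverses.

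Let $a_t$ and $d_u$ lie on one such segment. We claim that $s_u\le e_t+D$. Otherwise, there is a path from $a_t$ to $d_u$ through the yard with positive yard time. If $d_u$ precedes $a_t$, this path closes an improving cycle. If $a_t$ precedes $d_u$, it gives a better walk than $P$.

In a segment with at least one arc, each departure $d_v$ has a neighbor $a_t$ with $e_t\le s_v$. Hence $s_u\le s_v+D$ for any two of its departures, and their start times take at most $D+1$ values.

Two departures with the same terminal and start time have the same incoming connection arcs. If both lie on the segment, the earlier one must be its first node, since otherwise its predecessor could skip to the later one. The segment thus has at most $L(D+1)+1$ departures and at most $2L(D+1)+2$ arcs.

Each disruption therefore changes at most $8L(D+1)+8$ short connections and four yard events. Applying Lemma 4.1 to the yard gives both bounds. The objective is additive over connections, so freezing is handled as in Theorem 4.2. □

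## Appendix E. Proof of Theorem 5.2

We construct a sequence in which many vehicles wait on average, but no long connection can survive many extra trips. We work on the grid $\{0,\dots,m-1\}^2$. The coordinate $x$ represents the time of day, and $y$ counts pairs of extra trips. The area of a rectangle is its number of grid points. A *dyadic box* is a product of two intervals of the form $[i2^p,(i+1)2^p)$. Let $\operatorname{rev}_k$ denote the reversal of $k$ binary digits.

Proof. The set
$$Z=\{(8\operatorname{rev}_{k-3}(i),\,8i):0\le i<m/8\}$$
meets every dyadic box of area $8m$. Indeed, both sides of such a box are at least 8, and they prescribe complementary sets of digits of $i$. An integer interval of length $p$ contains a dyadic interval of length greater than $p/4$. Hence

$$\text{every rectangle that avoids } Z \text{ has area less than } 128m. \tag{E.1}$$

Start with the $m$ points $(\alpha_y,y)$, where $\alpha_y=\operatorname{rev}_k(y)$. We modify them in rounds $j=1,\dots,k$.

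In round $j$, partition the grid into the $m/2$ dyadic boxes of width $2^{k-j+1}$ and height $2^j$. Initially, each such box contains exactly two points $(x_1,y_1)$ and $(x_2,y_2)$. They satisfy $x_2-x_1=2^{k-j}$, with $y_1$ in the lower half of the box and $y_2$ in the upper half. In every box that avoids $Z$, we exchange the current $y$-coordinates of its two points. Earlier rounds move points only vertically, within dyadic intervals of length $2^{j-1}$. The description of the two points therefore remains valid at the start of round $j$.

At all times, each row contains exactly one point. The sum of $y_2-y_1$ over all boxes of round $j$ is therefore $(m/2)2^{j-1}$. At most $m/8$ boxes meet $Z$, and each contributes less than $2^j$. So the rectangles $[x_1,x_2)\times[y_1,y_2)$ of the exchanges in round $j$ have total area at least
$$2^{k-j}\left(\frac m2\,2^{j-1}-\frac m8\,2^{j}\right)=\frac{m^2}{8}.$$

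Let $(\beta_y,y)$ be the final points, and define
$$h(x,y)=\big|\{i\le y:\alpha_i\le x\}\big|-\big|\{i\le y:\beta_i\le x\}\big|.$$
An exchange lowers the number of points in $[0,x]\times[0,y]$ by one if $(x,y)$ lies in its rectangle, and leaves it unchanged otherwise. So $h$ is the sum of the indicator functions of these rectangles. Consequently,
$$h\ge0,\qquad h=0\text{ on }Z,\qquad \sum_{x,y}h(x,y)\ge \frac{km^2}{8}. \tag{E.2}$$

For $y=0,\dots,m-1$, announce two extra trips: a morning trip from time 0 to time $\alpha_y+1$, and an evening trip from time $\beta_y+1$ to time $m+1$. The only connections join a morning trip $i$ to an evening trip $i'$ with $\alpha_i\le\beta_{i'}$.

Let $M_y$ be any optimal schedule after pair $y$. Since $h\ge0$, all morning trips can be connected to evening trips, so $M_y$ does this. It follows that $h(x,y)$ is the number of connections $(i,i')\in M_y$ with $\alpha_i\le x<\beta_{i'}$.

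For each connection $(i,i')$ and each maximal interval $J$ of indices $y$ for which it belongs to $M_y$, form the rectangle $[\alpha_i,\beta_{i'})\times J$. Each rectangle accounts for a separate insertion of a connection, and their indicator functions sum to $h$. By (E.2), they all avoid $Z$. By (E.1) and (E.2), their number is at least
$$\frac{km^2/8}{128m}=\frac{km}{1024}. \qquad\square$$
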